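\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\def\mc{\mathcal}
\def\mb{\mathbb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy
\title{\LARGE \bf A short stability proof for HIGS-based integral resonant control of SISO linear negative imaginary systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
We give a short proof of a theorem of Shi and Petersen: every strictly proper SISO linear negative imaginary (NI) plant with a minimal realization is asymptotically stabilized by some integral resonant controller (IRC) built from a hybrid integrator-gain system (HIGS). Beyond the NI lemma for the plant, the proof needs only Gr\"onwall's inequality and observability. It uses no invariance principle and does not take the integrator frequency to be small. It gives global asymptotic stability whenever this frequency is positive and the DC loop gain is less than one. Under explicit parameter conditions, the same argument applies to the HIGS-based proportional-integral-double-integral resonant controller ($\text{PII}^2\text{RC}$).
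\end{abstract}

\begin{keywords}
negative imaginary (NI) system, hybrid integrator-gain system, integral resonant control (IRC), asymptotic stability, observability.
\end{keywords}

\section{INTRODUCTION}
Negative imaginary (NI) systems \cite{lanzon2008,petersen2010,xiong2010} model flexible structures in which a force is applied and the position is measured at the same point. Their resonances can be damped by positive feedback, subject to a bound on the DC loop gain. A standard device for this purpose is the integral resonant controller (IRC) \cite{aphale2007}, which is an integrator with a constant gain fed back around it.

The hybrid integrator-gain system (HIGS) of \cite{deenen2017} is an integrator whose output is confined to a sector determined by its input. On the edge of the sector it can act as a static gain. The paper \cite{shi2022} uses a HIGS to stabilize a single-input single-output (SISO) NI plant. Parallel and cascaded HIGS are treated in \cite{shi2023}, and discrete-time versions in \cite{shi2026}. In \cite{shi2024}, Shi and Petersen put a HIGS in place of the integrator of an IRC. Their main result \cite[Theorem 2]{shi2024} states that every minimal, strictly proper SISO linear NI plant is asymptotically stabilized by some controller of this type.

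The proofs known to us of this result and of its continuous-time predecessors \cite{shi2022,shi2023} follow one plan. A quadratic Lyapunov function is shown to be nonincreasing, and LaSalle's invariance principle is invoked. Trajectories on which the function is constant are then examined mode by mode. The gain mode is split further, according to whether the controller input is shrinking, constant or growing, and the last case is excluded by making the integrator frequency small. Carrying out this plan in full requires treating trajectories that alternate between the cases, and finding one frequency that serves all trajectories. It also requires an invariance principle for discontinuous dynamics, such as the one applied to related controllers in \cite{chu2023} through a Krasovskii regularization.

In this paper, we avoid all of these tasks. A nonincreasing Lyapunov function tends to zero once it does so along one sequence of times, and such a sequence can be found directly. The control input cannot stay away from zero, since a linear function of the plant state would then be unbounded. When the input is small at a late time, it remains small for a unit of time, and the plant output is small in mean square over that interval. By observability, the whole state is small. The two modes appear only in the verification of two scalar inequalities.

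For the same class of plants, this argument gives global asymptotic stability for every positive integrator frequency, provided that the DC loop gain is less than one. Its estimates also give exponential decay. With small changes, it proves the stabilization result \cite[Theorem 4]{shi2024} for the HIGS-based proportional-integral-double-integral resonant controller ($\text{PII}^2\text{RC}$).

Several ingredients are borrowed. The Lyapunov functions are those of \cite{shi2022,shi2024}, with the squares completed. The first scalar inequality is a quantitative form of \cite[Theorem 1]{shi2024}, and the cascade inequality in Section \ref{sec:PII} is from \cite{shi2023,shi2024}. Both are proved here. Measuring the state from its steady-state value, and the function $CA^{-1}x$, are familiar from the analysis of integral control. Combining a nonincreasing Lyapunov function with observability on a finite interval is also classical (see \cite[Sec.~8.3]{khalil2002}). Our contribution is the convergence argument described above.

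Section \ref{sec:pre} collects the definitions. Section \ref{sec:IRC} contains the whole proof of the main theorem. Section \ref{sec:PII} treats the HIGS-based $\text{PII}^2\text{RC}$, Section \ref{sec:example} interprets the proof for a mass-spring system, and Section \ref{sec:conclusion} concludes.

Notation: We write $A^T$ for the transpose of $A$ and $\|\cdot\|$ for the Euclidean norm. Inequalities between symmetric matrices refer to definiteness. $L^2(I)$ is the space of square integrable functions on an interval $I$, and ``a.e.'' means almost everywhere in time. For a function $W$ of the state, $W(t)$ is its value at time $t$ along the solution under discussion.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Negative imaginary systems}
As in \cite{shi2024}, the plant is a minimal realization
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x\in\mb R^n$, $n\geq 1$, and $u,y\in\mb R$. Its transfer function is $G(s)=C(sI-A)^{-1}B$.

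\begin{definition}[NI systems]\cite{xiong2010}
The plant (\ref{eq:plant}) is NI if:

1. $G$ has no pole at $s=0$ or in $\operatorname{Re}s>0$;

2. $\operatorname{Im}G(j\omega)\leq 0$ whenever $\omega>0$ and $j\omega$ is not a pole;

3. each pole $j\omega_0$ with $\omega_0>0$ is simple, and the residue of $jG$ there is real and nonnegative.
\end{definition}

We use the standard state-space form of this property, which concerns the plant alone.

\begin{lemma}[NI lemma]\cite{xiong2010}\label{lem:NI}
The minimal system (\ref{eq:plant}) is NI if and only if $A$ is invertible and some real matrix $Y=Y^T>0$ satisfies
\begin{equation}\label{eq:NI}
AY+YA^T\leq 0,\qquad B=-AYC^T.
\end{equation}
\end{lemma}

In particular, $G(0)=-CA^{-1}B=CYC^T>0$. Multiplying the inequality in (\ref{eq:NI}) on both sides by $Y^{-1}$ gives
\begin{equation}\label{eq:diss}
v^TY^{-1}Av\leq 0\quad\text{for all }v\in\mb R^n.
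\end{equation}

\subsection{Integral resonant control}
An IRC \cite{aphale2007} with input $\widetilde e$ and output $u$ is an integrator $\dot u=\Gamma e$ driven by $e=\widetilde e+Du$, where $\Gamma>0$ and $D<0$. It is connected to the plant in positive feedback; that is, $\widetilde e=y$.

\subsection{Hybrid integrator-gain systems}
A HIGS \cite{deenen2017} has an integrator frequency $\omega_h\geq 0$ and a gain $k_h>0$. Its input $e$ and its state $x_h$, which is also its output, obey the sector constraint $ex_h\geq x_h^2/k_h$. Equivalently, $x_h$ lies between $0$ and $k_he$. The HIGS is in the \emph{gain mode} when
\begin{equation*}
x_h=k_he\quad\text{and}\quad\omega_he^2>k_he\dot e.
\end{equation*}
Otherwise it is in the \emph{integrator mode}, where $\dot x_h=\omega_he$.

A \emph{solution} of a closed loop containing such elements is a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies the sector constraints at all times and the system equations a.e. No restriction is placed on the switching times. The loop is \emph{globally asymptotically stable} if the origin is Lyapunov stable and every solution converges to it.

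For a locally absolutely continuous function $f$, we have
\begin{equation}\label{eq:zero}
\dot f=0\quad\text{a.e. on }\{t\mid f(t)=0\}.
\end{equation}
Indeed, the isolated zeros of $f$ are countable, and at any other zero the derivative vanishes if it exists.

\section{HIGS-based IRC for NI systems}\label{sec:IRC}
We recall the controller model, derive two inequalities from it, and then prove the main theorem.

\subsection{HIGS-based IRC}
Driving a HIGS with $e=\widetilde e+Dx_h$ gives the HIGS-based IRC of \cite{shi2024}:
\begin{equation}\label{eq:IRC}
\widetilde{\mc H}:
\begin{cases}
\dot x_h=\omega_h(\widetilde e+Dx_h), & (\widetilde e,x_h,\dot{\widetilde e})\in\widetilde{\mc F}\setminus\widetilde{\mc F}_2,\\
x_h=\widetilde\kappa\,\widetilde e, & (\widetilde e,x_h,\dot{\widetilde e})\in\widetilde{\mc F}_2.
\end{cases}
\end{equation}
Here $1/\widetilde\kappa=1/k_h-D$, and the sector and the gain mode are given by
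\begin{align*}
\widetilde{\mc F}&=\{(\widetilde e,x_h,\dot{\widetilde e})\mid \widetilde ex_h\geq x_h^2/\widetilde\kappa\},\\
\widetilde{\mc F}_2&=\{(\widetilde e,x_h,\dot{\widetilde e})\mid x_h=\widetilde\kappa\,\widetilde e,\ \omega_h\widetilde e^{\,2}>k_h\widetilde e\,\dot{\widetilde e}\}.
\end{align*}
The paper \cite{shi2024} takes $D<0$. We also allow $D=0$, for which (\ref{eq:IRC}) is the HIGS itself.

\subsection{NI property and growth bound of HIGS-based IRC}
Define
\begin{equation*}
z=\widetilde e-x_h/\widetilde\kappa.
\end{equation*}
The sector constraint then reads $x_hz\geq 0$.

\begin{lemma}\label{lem:two}
Let $\omega_h\geq0$, $k_h>0$ and $D\leq0$. Along any locally absolutely continuous trajectory $(\widetilde e,x_h)$ of (\ref{eq:IRC}), we have a.e.
\begin{align}
z\dot x_h&\geq\omega_hz^2,\label{eq:first}\\
x_h\dot x_h&\leq\omega_hx_h(z+x_h/k_h).\label{eq:second}
\end{align}
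\end{lemma}
\begin{proof}
In the integrator mode, $\dot x_h=\omega_h(z+x_h/k_h)$. Thus (\ref{eq:second}) is an equality, and (\ref{eq:first}) follows from $x_hz\geq0$. In the gain mode, $z=0$, which gives (\ref{eq:first}). By (\ref{eq:zero}), $\dot x_h=\widetilde\kappa\,\dot{\widetilde e}$ a.e. in this mode, so $x_h\dot x_h=\widetilde\kappa^2\widetilde e\,\dot{\widetilde e}<\omega_hx_h^2/k_h$. This gives (\ref{eq:second}).
\end{proof}

Since $z\dot x_h=\widetilde e\dot x_h-\frac{d}{dt}\bigl(x_h^2/(2\widetilde\kappa)\bigr)$, inequality (\ref{eq:first}) is the NI dissipation inequality of the controller with an explicit loss term. Inequality (\ref{eq:second}) says that $|x_h|$ never grows faster than it would under integration.

\subsection{Stability for the interconnection of an NI system and a HIGS-based IRC}
\begin{theorem}\label{thm:main}
Let the SISO plant (\ref{eq:plant}) be minimal and NI, and connect it to (\ref{eq:IRC}) by $\widetilde e=y$ and $u=x_h$. If $\omega_h>0$, $k_h>0$, $D\leq0$ and
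\begin{equation}\label{eq:DC}
\widetilde\kappa\,G(0)<1,
\end{equation}
then the closed loop is globally asymptotically stable. In particular, a stabilizing HIGS-based IRC exists: take $\omega_h=k_h=1$ and $D=-G(0)<0$.
\end{theorem}
\begin{proof}
Take $Y$ from Lemma \ref{lem:NI}, and put $\xi=x-YC^Tu$ and $\delta=1/\widetilde\kappa-G(0)>0$. Then
\begin{equation}\label{eq:xi}
\dot x=A\xi,\qquad C\xi=y-G(0)u=z+\delta u.
\end{equation}

\textbf{\textit{Step 1}}. \emph{The loop is Lyapunov stable and $z\in L^2(0,\infty)$.} The quadratic form
\begin{equation*}
W=\tfrac12\xi^TY^{-1}\xi+\tfrac12\delta u^2
\end{equation*}
is positive definite in $(x,u)$. Since $\dot\xi=A\xi-YC^T\dot u$, it follows from (\ref{eq:diss}), (\ref{eq:xi}) and (\ref{eq:first}) that a.e.
\begin{equation}\label{eq:Wdot}
\dot W=\xi^TY^{-1}A\xi-(C\xi-\delta u)\dot u\leq-z\dot u\leq-\omega_hz^2.
\end{equation}
Thus $W$ is nonincreasing, the origin is Lyapunov stable, every solution is bounded, and $\omega_h\int_0^\infty z^2\,dt\leq W(0)$.

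\textbf{\textit{Step 2}}. \emph{There are times $t_m\to\infty$ with $u(t_m)\to0$.} Otherwise, for some $\varepsilon>0$, the continuous function $u$ eventually has constant sign and satisfies $|u|\geq\varepsilon$. By (\ref{eq:xi}),
\begin{equation}\label{eq:drift}
\frac{d}{dt}\,CA^{-1}x=C\xi=z+\delta u.
\end{equation}
As $uz\geq0$, this derivative eventually has constant sign and modulus at least $\delta\varepsilon$. This is impossible because $x$ is bounded.

\textbf{\textit{Step 3}}. \emph{At these times, $x(t_m)\to0$.} Put $a=\omega_h(1+2/k_h)$ and $I_m=[t_m,t_m+1]$. By (\ref{eq:second}) and $2uz\leq u^2+z^2$, we have $\frac{d}{dt}u^2\leq au^2+\omega_hz^2$ a.e. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\max_{I_m}u^2\leq\exp(a)\Bigl(u(t_m)^2+\omega_h\int_{I_m}z^2\,dt\Bigr).
\end{equation}
The right-hand side tends to zero by Steps 1 and 2. Hence the $L^2(I_m)$ norms of $u$ and of $y=z+u/\widetilde\kappa$ tend to zero. By variation of constants,
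\begin{multline}\label{eq:obs}
C\exp(Ar)x(t_m)=y(t_m+r)\\
-\int_0^rC\exp\bigl(A(r-\sigma)\bigr)Bu(t_m+\sigma)\,d\sigma,
\end{multline}
so this function of $r$ tends to zero in $L^2(0,1)$. By observability, $v\mapsto\|C\exp(A\,\cdot)v\|_{L^2(0,1)}$ is a norm on $\mb R^n$. Therefore $x(t_m)\to0$.

Steps 2 and 3 give $W(t_m)\to0$. Since $W$ is nonincreasing, $W(t)\to0$, and the solution converges to the origin.
\end{proof}

This proves \cite[Theorem 2]{shi2024}, and the case $D=0$ gives \cite[Theorem 4]{shi2022}. The rest of this section records some complements.

\begin{corollary}\label{cor:exp}
Under the assumptions of Theorem \ref{thm:main}, there are $M,\lambda>0$ such that, for every solution and all $t\geq0$,
\begin{equation*}
\|(x(t),x_h(t))\|\leq M\exp(-\lambda t)\,\|(x(0),x_h(0))\|.
\end{equation*}
\end{corollary}
\begin{proof}
The relations (\ref{eq:gronwall}) and (\ref{eq:obs}) hold with any $\tau\geq0$ in place of $t_m$, and $\omega_h\int_\tau^{\tau+1}z^2\,dt\leq W(\tau)-W(\tau+1)$ by (\ref{eq:Wdot}). Hence there is $c>0$, independent of $\tau$ and of the solution, with
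\begin{equation*}
W(\tau)\leq c\bigl(u(\tau)^2+W(\tau)-W(\tau+1)\bigr).
\end{equation*}
Choose $b$ with $|CA^{-1}x|\leq b\sqrt W$ for all states, and $T>0$ with $4b^2c\leq\frac12\delta^2T^2$. Given $t\geq 0$, let $\tau$ minimize $|u|$ on $[t,t+T]$. Then $\delta T|u(\tau)|\leq2b\sqrt{W(t)}$. This is trivial if $u(\tau)=0$. Otherwise $u$ has constant sign on the interval, and the bound follows by integrating (\ref{eq:drift}). Writing $W_+=W(t+T+1)$ and using the monotonicity of $W$, we obtain
\begin{equation*}
W_+\leq W(\tau)\leq\tfrac12W(t)+c\bigl(W(t)-W_+\bigr).
\end{equation*}
Thus $W_+\leq\frac{c+1/2}{c+1}W(t)$, and iteration gives the result.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} covers every solution, so uniqueness is not needed. Existence follows from \cite[Corollary 9]{heemels2023}. That result applies to a plant and a controller with linear outputs and continuous dynamics of linear growth, where $\dot u$ is projected so that $(y,u)$ stays in a sector. It gives a locally absolutely continuous trajectory on $[0,\infty)$ from each state in the sector. For $\dot u=\omega_h(y+Du)$ and the sector $\widetilde{\mc F}$, away from $y=u=0$ the projection is active exactly on $\widetilde{\mc F}_2$. On the set of times where $y=u=0$, the integrator equation holds a.e. by (\ref{eq:zero}). These trajectories are therefore solutions in our sense.
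\end{remark}

\begin{remark}
Under the other assumptions of Theorem \ref{thm:main}, condition (\ref{eq:DC}) is necessary for asymptotic stability. Suppose that $\delta\leq0$. For any $\varepsilon\neq0$, the state $x=\varepsilon YC^T$, $u=\varepsilon$ has $\xi=0$ and $z=-\delta\varepsilon$, so it lies in the sector. If $\delta=0$, it is an equilibrium in the gain mode. If $\delta<0$, it has $W<0$. Since (\ref{eq:Wdot}) still holds, no solution starting there tends to the origin.
\end{remark}

\section{HIGS-based $\text{PII}^2\text{RC}$}\label{sec:PII}
The second hybrid controller of \cite{shi2024} contains three HIGS $\mc H_i$, $i=1,2,3$, with inputs $e_i$, states $x_{hi}$ and parameters $\omega_{hi}\geq0$, $k_{hi}>0$. They are connected to the plant by
\begin{equation}\label{eq:PII}
\begin{gathered}
e=y+Du,\qquad u=k_pe+x_{h1}+x_{h3},\\
e_1=e_2=e,\qquad e_3=x_{h2},
\end{gathered}
\end{equation}
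where $k_p>0$ and $D<0$. Since $1-k_pD>0$, both $e$ and $u$ are linear functions of the state $(x,x_{h1},x_{h2},x_{h3})$. We assume that
\begin{equation}\label{eq:cascade}
k_{h2}=k_{h3},\qquad\omega_{h2}\leq\omega_{h3},
\end{equation}
which is assumed in \cite{shi2024} with a strict inequality. Like that paper, we study the stability of the solutions of this loop and do not address their existence.

Put $z_i=e_i-x_{hi}/k_{hi}$. Each $\mc H_i$ has the form (\ref{eq:IRC}) with zero feedthrough, so Lemma \ref{lem:two} gives a.e.
\begin{equation}\label{eq:each}
z_i\dot x_{hi}\geq\omega_{hi}z_i^2,\qquad x_{hi}\dot x_{hi}\leq\omega_{hi}x_{hi}e_i.
\end{equation}

\begin{lemma}(cf. \cite{shi2023,shi2024})\label{lem:cascade}
If (\ref{eq:cascade}) holds, then $x_{h2}\dot x_{h2}\leq e\dot x_{h3}$ a.e. along every solution.
\end{lemma}
\begin{proof}
When $\mc H_3$ is in the integrator mode, (\ref{eq:each}) and $ex_{h2}\geq0$ give $x_{h2}\dot x_{h2}\leq\omega_{h3}ex_{h2}=e\dot x_{h3}$. When it is in the gain mode, $\dot x_{h3}=k_{h2}\dot x_{h2}$ a.e. by (\ref{eq:zero}), so $e\dot x_{h3}-x_{h2}\dot x_{h2}=k_{h2}z_2\dot x_{h2}\geq0$.
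\end{proof}

\begin{theorem}\label{thm:PII}
Let the SISO plant (\ref{eq:plant}) be minimal and NI. If (\ref{eq:cascade}) holds, $k_p>0$, $\omega_{h1}>0$ and $D<-G(0)$, then the closed loop given by (\ref{eq:plant}) and (\ref{eq:PII}) is globally asymptotically stable.
\end{theorem}
\begin{proof}
Put $\xi=x-YC^Tu$ and $\mu=-D-G(0)>0$, so that $\dot x=A\xi$ and $C\xi=e+\mu u$. Let
\begin{equation*}
W=\tfrac12\bigl(\xi^TY^{-1}\xi+\mu u^2+k_pe^2+x_{h1}^2/k_{h1}+x_{h2}^2\bigr).
\end{equation*}
If $W=0$, then $\xi$, $u$, $e$, $x_{h1}$ and $x_{h2}$ vanish, and hence so do $x$ and $x_{h3}$. Thus $W$ is a positive definite quadratic form. By (\ref{eq:diss}), (\ref{eq:each}) and Lemma \ref{lem:cascade}, we have a.e.
\begin{align*}
\dot W&\leq-e\dot u+k_pe\dot e+x_{h1}\dot x_{h1}/k_{h1}+x_{h2}\dot x_{h2}\\
&=-z_1\dot x_{h1}-(e\dot x_{h3}-x_{h2}\dot x_{h2})\leq-\omega_{h1}z_1^2.
\end{align*}
This gives Lyapunov stability, boundedness and $z_1\in L^2(0,\infty)$.

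By the sector constraints, each of $x_{h1}$, $x_{h2}$, $x_{h3}$ and $u$ lies between $0$ and a fixed positive multiple of $e$. Hence $\frac{d}{dt}CA^{-1}x=e+\mu u$ has the sign of $e$ and modulus at least $|e|$. As in Step 2, there are times $t_m\to\infty$ with $e(t_m)\to0$, and so $x_{hi}(t_m)\to0$ for each $i$.

The estimate (\ref{eq:gronwall}) used only (\ref{eq:second}), so it holds for $x_{h1}$ and $z_1$ with the parameters of $\mc H_1$. Consequently, the $L^2(I_m)$ norms of $x_{h1}$, of $e=z_1+x_{h1}/k_{h1}$, of $u$ and of $y=e-Du$ all tend to zero. Now (\ref{eq:obs}) and observability give $x(t_m)\to0$. Therefore $W(t_m)\to0$, and $W(t)\to0$ by monotonicity.
\end{proof}

The hypotheses can be met for every such plant, so this proves \cite[Theorem 4]{shi2024}.

\section{Example}\label{sec:example}
The undamped mass-spring system simulated in \cite{shi2024} is
\begin{equation*}
\dot x_1=x_2,\qquad\dot x_2=-x_1+u,\qquad y=x_1,
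\end{equation*}
with controller parameters $\omega_h=0.5$, $k_h=20$ and $D=-1$. Here $Y=I$, $G(0)=1$, $\widetilde\kappa=20/21$ and $\delta=1/20$. By Corollary \ref{cor:exp}, this particular loop is globally exponentially stable. The two functions used in the proof are
\begin{equation*}
W=\tfrac12(x_1-u)^2+\tfrac12x_2^2+\tfrac1{40}u^2,\qquad CA^{-1}x=-x_2.
\end{equation*}
The energy $W$ is conserved in the gain mode, so Step 1 alone does not give convergence. Step 2 is a momentum balance. The sector constraint gives $|u|\leq\frac{20}{21}|x_1|$, so the spring is always stronger than the controller. If $u$ stayed away from zero, the net force would keep one sign and stay away from zero, and the momentum $x_2$ would be unbounded. Step 3 says that, once $u$ is small, the mass cannot move appreciably during the next unit of time without an appreciable loss of energy.

\section{Conclusion}\label{sec:conclusion}
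We have given a direct proof that a minimal, strictly proper SISO linear NI plant can be asymptotically stabilized by a HIGS-based IRC. The controller enters only through its sector constraint and two scalar inequalities, and convergence is checked along a single sequence of times. The proof covers every positive integrator frequency when the DC loop gain is less than one. It also carries over to the HIGS-based $\text{PII}^2\text{RC}$ under the conditions of Theorem \ref{thm:PII}.

\end{document}
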